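\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\def\sC{\mathcal{C}}
\def\sD{\mathcal{D}}
\def\capacity{\mathrm{cap}}
\def\mypar#1{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Connected Domatic Packings with Constant Congestion\\ in Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcast tree in a directed graph is a spanning tree whose arcs point away from its root; its relays are the nodes that have a child. A strongly connected dominating set induces a strongly connected subgraph and contains an in-neighbor and an out-neighbor of every other node. These are the two directed forms of a connected dominating set, and we study their \emph{integral} packings. If each node can be used only once, no amount of connectivity guarantees a packing of size two. We show that a constant number of uses per node gives packings of nearly optimal size. For directed graphs on $n$ nodes we prove the following existence results:
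\begin{itemize}
\item Every strongly $k$-connected graph has $\Omega(k/\log^6 n)$ broadcast trees, with any prescribed distinct roots, such that each node is a relay in at most three of them.
\item If every node of a strongly connected graph has capacity at least six, and $k$ is the minimum capacity of a node separator, then there is an integral packing of $\Omega(k/\log^6 n)$ strongly connected dominating sets.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed graph with $n$ nodes. A \emph{broadcast tree} rooted at $r$ is a spanning tree with all arcs directed away from $r$. Its \emph{relays} are the nodes with at least one child. A set $D$ is a \emph{strongly connected dominating set} if $G[D]$ is strongly connected and each node outside $D$ has an in-neighbor and an out-neighbor in $D$. A \emph{separator} is a set $S$ such that $G-S$ has at least two strong components. We call $G$ \emph{$k$-connected} if it has more than $k$ nodes and no separator with fewer than $k$ nodes.

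In a wireless network a single transmission reaches all out-neighbors of a node, so the cost of a broadcast falls on the relays. Rotating among many backbones, each node serving in only a few, prolongs the life of the network. When nodes transmit at different powers, links work in one direction only and the network is a directed graph.

Undirected graphs have been studied in detail. Ene, Korula and Vakilian \cite{EKV} showed that a node-capacitated graph with minimum separator capacity $k$ has a fractional packing of connected dominating sets of size $\Omega(k/\log n)$. Censor-Hillel, Ghaffari and Kuhn \cite{CGK} had proved this for unit capacities and shown that it is tight. They also found $\Omega(k/\log^5 n)$ disjoint connected dominating sets, a bound later raised to $\Omega(k/\log^2 n)$ \cite{CGGHK}. These integral results use the fact that the components of a dominating set can be joined by paths with at most two inner nodes.

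In a directed graph the connecting paths can be arbitrarily long. With capacities on the \emph{arcs} this does no harm. By Edmonds' theorem \cite{Edmonds}, if there are $k$ arc-disjoint paths from $r$ to each node, then there are $k$ arc-disjoint broadcast trees rooted at $r$. With capacities on the nodes, the corresponding statement fails completely.

\begin{prop}\label{prop:example}
For every $k\ge2$ there is a $k$-connected directed graph on $k^2+3k$ nodes in which any two strongly connected dominating sets intersect. It has a set $R$ of $k$ nodes such that any two broadcast trees rooted in $R$ share a relay.
\end{prop}

Our main result is that Edmonds' theorem has an approximate counterpart for nodes once each node may be used three times.

\begin{theorem}\label{thm:main}
Let $G$ be a $k$-connected directed graph on $n$ nodes, and let $r_1,\dots,r_t$ be distinct nodes, where $t\le k/(10^4\lceil\log_2 n\rceil^6)$. There are broadcast trees rooted at $r_1,\dots,r_t$, respectively, such that each node is a relay in at most three of them.
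\end{theorem}

\begin{corollary}\label{cor:rooted}
Suppose that a directed graph on $n\ge 2$ nodes has $k$ internally disjoint paths from a node $r$ to each other node. Then it has $\Omega(k/\log^6 n)$ broadcast trees rooted at $r$ such that each node other than $r$ is a relay in at most three of them.
\end{corollary}

An \emph{integral packing} is a list of sets, possibly with repetitions, in which each node $v$ appears at most $\capacity(v)$ times. A strongly connected dominating set meets every separator, so the minimum capacity of a separator bounds the size of any packing of such sets. Theorem~\ref{thm:main} yields a directed and integral analogue of the bound of \cite{EKV}.

\begin{theorem}\label{thm:cap}
Let $G$ be a strongly connected, non-complete directed graph on $n$ nodes, with integer node capacities that are all at least six. Let $k$ be the minimum capacity of a separator. Then $G$ has an integral packing of $\Omega(k/\log^6 n)$ strongly connected dominating sets.
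\end{theorem}

Some logarithmic loss is necessary in all three results. Indeed, there are $k$-connected undirected graphs whose largest fractional packing has size $O(k/\log n+1)$ \cite[Theorem 1.3]{CGK}. We know of no earlier bound of the form $k/\mathrm{polylog}(n)$ with constant congestion for directed graphs.

The proof organizes the nodes into a hierarchy of regions of logarithmic height. Inside a region, a sparse random set of relays carries a message from one subregion to the next. Long paths are needed to enter the subregions, and the difficulty is that paths from all levels could pass through the same node. We prevent this by keeping, in each region, a zone that has few in-neighbors and is untouched by the higher levels. A path that threatens the zone is cut short, and the region itself takes over its message. The zones can be chosen so that the loss in connectivity does not compound from level to level.

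\mypar{Other related work:}
Li et al.\ \cite{LDW} approximate the smallest strongly connected dominating set. Dragani\'c and Krivelevich \cite{DK} obtain asymptotically optimal connected domatic partitions of pseudorandom graphs. It matters here that every node must be reached: packing directed Steiner trees \cite{CS06} and routing directed pairs with constant congestion \cite{CGKT} are both hard to approximate within polynomial factors.

Several of our tools adapt known ideas. Merging components in logarithmically many random rounds appears in \cite{CS07,CCV,CGK}. The rerouting in Lemma~\ref{lem:divert} follows the proposal argument behind Pym's linkage theorem \cite{Pym} and its stable matching form \cite{CHR}. The zones of a region resemble a haven \cite{JRST}, and the way we shrink a family in Section~\ref{sec:hierarchy} resembles the extraction of an expander \cite{KS}.

\section{Integral packings from cohesive hierarchies}\label{sec:packing}

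This section states the two theorems that make up the proof and derives the results of the introduction from them.

It is useful to allow nodes that must be reached but cannot relay. Let $G$ be $k$-connected. Let $H$ be obtained from $G$ by adding any number of \emph{sinks}, each with no outgoing arc and with at least $k$ in-neighbors in $G$. Whenever we work with $H$, we write $n=|V(H)|$ and
\[
\ell=\lceil\log_2 n\rceil,\qquad \kappa=\lfloor k/2\rfloor,\qquad
\rho=\frac{\kappa}{5\ell},\qquad M=\frac{\rho}{40\ell}.
\]
We assume $1\le t\le k/(10^4\ell^6)$. Then $\kappa\ge0.48k$ and $t\le\rho/(960\ell^5)$, so
\begin{equation}\label{eq:param}
240\,t\ell^5\le\rho/4,\qquad 3t\ell^2\le M,\qquad 4\ell\le\rho.
\end{equation}

For $A\subseteq X\subseteq V(H)$, the \emph{boundary} $\partial_XA$ is the set of nodes of $X\setminus A$ that have an out-neighbor in $A$. A \emph{zone} of $X$ is a nonempty set $A\subseteq X$ with $|\partial_XA|\le M$. For $Y\subseteq X$ we have
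\begin{equation}\label{eq:trace}
\partial_Y(A\cap Y)\subseteq Y\cap\partial_XA.
\end{equation}
Hence a zone of $X$ that meets $Y$ does so in a zone of $Y$.

A \emph{fan system} for $Y$ specifies, for each $c\in Y$, a collection of $\kappa$ paths that end at $c$ and are otherwise disjoint. The first node of each path lies outside $Y$, and its other nodes lie in $Y$. The \emph{start set} $S_Y(c)$ consists of these first nodes. A set $W$ \emph{feeds} $Y$ if
\[
\text{every zone of $Y$ contains a node $c$ with } |S_Y(c)\cap W|\ge\rho.
\]

Let $\sC$ be a family of disjoint sets with fan systems, and let $X$ be their union. A nonempty subfamily $\sD$ is \emph{stuck} if $X\setminus\bigcup\sD$ feeds no member of $\sD$. The family $\sC$ is \emph{cohesive} if
\begin{itemize}
\item[(C1)] each $Y\in\sC$ is fed by $X\setminus Y$, and
\item[(C2)] no two stuck subfamilies are disjoint.
\end{itemize}
A \emph{hierarchy} on $X$ is a rooted tree of sets, called \emph{regions}. Its root is $X$, at depth zero, and its leaves are singletons. Each region other than the root has a fan system. The children of each non-singleton region partition it and form a cohesive family.

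\begin{theorem}\label{thm:hier}
There is a hierarchy on $V(H)$ of height at most $\ell$.
\end{theorem}

\begin{theorem}\label{thm:trees}
Given such a hierarchy and distinct nodes $r_1,\dots,r_t$ of $G$, there are broadcast trees of $H$ rooted at $r_1,\dots,r_t$ such that each node is a relay in at most three of them.
\end{theorem}

These are proved in Sections~\ref{sec:hierarchy} and~\ref{sec:trees}. Taking $H=G$ gives Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:rooted}]
Replace $r$ by $k$ copies, and add arcs to each copy from all other nodes. The new graph is $k$-connected and has fewer than $2n$ nodes. Apply Theorem~\ref{thm:main} with copies of $r$ as roots, identify the copies, and discard redundant arcs. If the theorem permits no roots, then $k=O(\log^6 n)$ and one tree suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
We may lower every capacity above $k$ to $k$. Set
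\[
u=\max\{1,\lfloor k/(12n)\rfloor\},\qquad
b(v)=\lfloor\capacity(v)/(6u)\rfloor,\qquad k'=k/(12u).
\]
Then $b(v)\le4n$. Every separator $S$ has $b(S)\ge k'$. For $u=1$ this follows from $b(v)\ge\capacity(v)/12$, and for $u>1$ from $b(S)\ge k/(6u)-n$. In particular $b(V)\ge k'$.

Replace each node $v$ by $b(v)$ copies joined to one another in both directions, and replace each arc by all arcs between the corresponding copies. The resulting graph is $(\lceil k'\rceil-1)$-connected. If $b(v)=0$, the in-neighbors of $v$ form a separator or all of $V\setminus\{v\}$. They therefore have at least $k'$ copies, and we add $v$ as a sink. There are at most $4n^2$ nodes in total.

Suppose first that $k'$ is large enough to allow $t\ge1$. Apply Theorems~\ref{thm:hier} and~\ref{thm:trees} with $t=\Omega(k'/\log^6 n)$. Repeat the construction for the reverse of $G$, with the same roots. Let $D_i$ consist of the nodes that have a copy among the relays of the $i$th tree of either family. Every node of $G$ can reach the $i$th root, and be reached from it, through $D_i$. So $D_i$ is a strongly connected dominating set. Each $v$ lies in at most $6b(v)$ of these sets, and we may take each set $u$ times.

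Otherwise $k'=O(\log^6 n)$. The set $\{v:b(v)\ge1\}$ is a strongly connected dominating set, and $u$ copies of it suffice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take sets $R$ and $K$ of $k$ nodes each, directed paths $P_1,\dots,P_k$ of $k$ nodes each, and nodes $w_1,\dots,w_k$. Add all arcs from $R$ to the first nodes of the paths, from their last nodes to $K$, and from $K$ to the nodes of the paths. Add an arc from each node of $P_j$ to $w_j$. Finally, add arcs to each node of $R$ from all other nodes.

After fewer than $k$ deletions, there remain a node of $R$, a whole path, a node of $K$, and a node of every $P_j$. Hence the graph is $k$-connected. Every path from $R$ to $K$ traverses some $P_j$ entirely, and every path from $R$ to $w_j$ passes through $P_j$. So a strongly connected dominating set contains one of the paths and meets all of them. The same holds for the relays of a tree rooted in $R$.
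\end{proof}

\section{Construction of the hierarchy}\label{sec:hierarchy}

We build the hierarchy from the bottom up, using an auxiliary measure that forces zones to intersect. A \emph{key} for $X$ is a probability measure $\mu$ on $X$ such that
\[
\mu(A)\ge1-|\partial_XA|/\rho\qquad\text{for every zone $A$ of $X$.}
\]
Every zone then has measure at least $1-\beta$, where $\beta=M/\rho=1/(40\ell)$.

We maintain a partition of $V(G)$ into \emph{parts}. Each part $Y$ has a key $\mu_Y$ and a rank. A part of rank $j$ has at least $2^j$ nodes and carries a hierarchy of height at most $j$. Initially the parts are the singletons, with rank zero. As long as every part omits at least $\kappa$ nodes of $G$, Menger's theorem gives each new part a fan system. Two operations combine parts.

\begin{lemma}\label{lem:absorb}
Suppose that a part $X$ feeds a part $Y$ of smaller rank. Adding $Y$ to the children of $X$ gives a hierarchy on $X\cup Y$, and $\mu_X$ is a key for $X\cup Y$. Thus $X\cup Y$ can replace the two parts, with the rank of $X$.
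\end{lemma}

\begin{proof}
Feeding is preserved when the feeding set grows, so (C1) holds. The subfamily $\{Y\}$ is not stuck. Deleting $Y$ from a stuck subfamily of the new children therefore leaves a stuck subfamily of the old ones. This proves (C2).

Let $A$ be a zone of $X\cup Y$. If $A\subseteq Y$, some $c\in A$ has at least $\rho$ fan paths starting in $X$. Each meets the boundary of $A$, which is impossible because $\rho>M$. So $A$ meets $X$, and \eqref{eq:trace} gives the required bound on $\mu_X(A)$.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that all parts have fan systems and no part feeds a part of smaller rank. Then there is a cohesive family of parts in which the largest rank occurs at least twice and whose union has a key.
\end{lemma}

The union of such a family becomes a new part. The family members are its children, and its rank exceeds their largest rank by one.

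\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Apply the two operations until some part $X$ omits fewer than $\kappa$ nodes of $G$. Its rank is between $1$ and $\ell$. Every node of $H$ outside $X$ has at least $k-\kappa\ge\kappa$ in-neighbors in $X$. Regard each such node as a singleton whose fan consists of $\kappa$ arcs from $X$. Add these singletons to $X$ one at a time, as in Lemma~\ref{lem:absorb}.
\end{proof}

It remains to prove Lemma~\ref{lem:merge}. The new key must satisfy the same inequality as the old ones, since any loss would be repeated at every level.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Start with the family $\sC$ of all parts, and write $X=\bigcup\sC$ as $\sC$ shrinks. Each $Y\in\sC$ has a set $L_Y$ of \emph{live} nodes, initially all of $Y$. Repeatedly perform the first of the following steps that applies.
\begin{enumerate}
\item Suppose that some stuck subfamily $\sD$ has $|\sD|\le|\sC|/2$ or has a smaller largest rank than $\sC$. Each $Y\in\sD$ has a zone in which every node $c$ has fewer than $\rho$ members of $S_Y(c)$ in $X\setminus\bigcup\sD$. Intersect $L_Y$ with this zone, and replace $\sC$ by $\sD$.
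\item If some $Y\in\sC$ has $\mu_Y(L_Y)<1/2$, test the measure $\mu_Y$.
\item Otherwise test the average of the measures $\mu_Y$ over $Y\in\sC$.
\end{enumerate}
To \emph{test} a measure $\mu$, we stop if it is a key for $X$. If it is not, we choose a zone $A$ of $X$ with $\mu(A)<1-z/\rho$, where $z=|\partial_XA|$. We then delete from $\sC$ the parts that miss $A$, and intersect the remaining live sets with $A$.

We first count the steps. There are at most $2\ell$ steps of type 1, and each lowers the live measure of a surviving part by at most $\beta$. In a failed test, \eqref{eq:trace} shows that each surviving part satisfies
\begin{equation}\label{eq:loss}
\mu_Y(A)\ge1-|Y\cap\partial_XA|/\rho.
\end{equation}
So the surviving parts lose at most $z/\rho\le\beta$ live measure \emph{in total}.

Suppose that a failed test of type 3 changes the number of parts from $N$ to $N'$. By \eqref{eq:loss} we have $N'-z/\rho<N(1-z/\rho)$, that is,
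\[
N'-1<(N-1)(1-z/\rho).
\]
In particular $N'<N$ and $N\ge2$. Multiplying these inequalities over all such tests but the last shows that the values of $z$ in tests of type 3 sum to at most $\rho\ln n+M\le\rho\ell$.

By \eqref{eq:loss}, a failed test of type 2 deletes the tested part. Thus every step before the stop shrinks $\sC$, and the process terminates. Let $f$ be the number of failed tests of type 2. Each tested part had lost more than $1/2$ of its measure, of which at most $2\ell\beta=1/20$ was lost in steps of type 1. Hence $9f/20\le\ell+f\beta$, which gives $f\le3\ell$.

Now consider the final family. Just before the last failed test of type 3, or at the start if there was none, every live measure was at least $1/2$. At most $5\ell+1$ steps have lowered it since. Therefore
\[
\mu_Y(L_Y)\ge1/2-6\ell\beta>\beta,
\]
and every zone of $Y$ contains a live node.

Fix a live node $c\in Y$, and count the members of $S_Y(c)$ that have left $X$. A step of type 1 removes fewer than $\rho$ of them. A failed test removes at most $z$, because the fan path from a removed node to $c\in A$ lies in $X$ and meets $\partial_XA$. The total is at most
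\[
2\ell\rho+\ell\rho+3\ell M\le4\ell\rho\le\kappa-\rho.
\]
This proves (C1), and so $|\sC|\ge2$.

Step 1 does not apply to the final family. This gives (C2), since the smaller of two disjoint subfamilies has at most $|\sC|/2$ members. It also shows that the largest rank occurs twice. If only one part had that rank, it would feed none of the others, and they would form a stuck subfamily with a smaller largest rank. The last measure tested is a key for $X$.
\end{proof}

\section{Construction of the broadcast trees}\label{sec:trees}

We prove Theorem~\ref{thm:trees} by descending the hierarchy. We first show how to enter a region, how to keep paths out of a zone, and how to spread a message among the children of a region. Keys are no longer needed.

A zone is \emph{tight} if each of its nonempty proper subsets has a strictly larger boundary. Every zone contains a tight zone whose boundary is no larger. A zone of a non-singleton region $X$ has at least two nodes: applying (C1) to the leaf $\{y\}$ shows that each $y\in X$ has at least $\rho>M$ in-neighbors in $X$.

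\begin{lemma}\label{lem:tight}
Let $A$ be a tight zone of a non-singleton region $X$, and let $Z=\partial_XA$.
\begin{enumerate}
\item[(a)] If $U\subseteq Z$ and $T\subseteq A$ have equal size, there are $|U|$ disjoint paths from $U$ to $T$ whose non-initial nodes lie in $A$.
\item[(b)] If $y\in A$ and $|Z|+1\le M$, there is a tight zone $A'\subseteq A\setminus\{y\}$ with $|\partial_XA'|=|Z|+1$. There are also $|Z|+1$ disjoint paths from $Z\cup\{y\}$ to $\partial_XA'$, possibly of length zero, whose non-initial nodes lie in $A\setminus A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, by Menger's theorem, a set $S$ with $|S|<|U|$ meets all paths from $U$ to $T$ in $H[U\cup A]$. The nodes that reach $T\setminus S$ in $H[U\cup A]-S$ form a nonempty subset of $A$. Its boundary lies in $S\cup(Z\setminus U)$, contradicting tightness.

(b) Among the nonempty subsets of $A\setminus\{y\}$ with smallest boundary, let $A'$ be minimal under inclusion. Its boundary has more than $|Z|$ nodes by tightness, and at most $|Z|+1$ by comparison with $A\setminus\{y\}$. So $A'$ is a tight zone.

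Suppose that a set $S\subseteq X\setminus A'$ with $|S|\le|Z|$ meets all paths from $Z\cup\{y\}$ to $\partial_XA'$ in $H[X\setminus A']$. The nodes that reach $A'$ in $H[X]-S$ then form a subset of $A\setminus\{y\}$ with boundary in $S$, again contradicting tightness. Menger's theorem now gives the paths. Each ends in $A\cup Z$, and its non-initial nodes avoid $Z$. Tracing it backwards shows that those nodes lie in $A$.
\end{proof}

Together with a tight zone $A$ we keep a family of \emph{threads}: disjoint paths in $X\setminus A$ that end in $\partial_XA$. To \emph{shrink at} $y\in A$, we apply (b), replace $A$ by $A'$, and prolong each thread along the path that starts at its end. The path starting at $y$ becomes a new thread. The threads remain disjoint, and every node added to them comes from the old zone.

\begin{lemma}\label{lem:divert}
Let $A$ be a tight zone of a non-singleton region $X$, with a family of threads, and suppose that $|\partial_XA|+2h\le M$. Consider at most $h$ nonempty finite sequences of nodes of $X$. Using at most $2h$ shrinks, we can give some of the sequences a new thread each, starting at a term other than the last, so that the following holds.

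In each sequence with a thread, delete the terms strictly between the start of its thread and its last term. Then no remaining term of any sequence lies in the final zone or is a non-initial node of a new thread.
\end{lemma}

\begin{proof}
First go through the last terms. Whenever one lies in the current zone, shrink at it and discard the resulting thread. All threads created from now on avoid the last terms.

Next scan the sequences from their beginnings. While some sequence holds no thread and has an unscanned term, scan its next term $y$.
\begin{itemize}
\item If $y$ lies in the zone, shrink at $y$ and give the new thread to this sequence.
\item If $y$ is a non-initial node of a thread held by another sequence, delete the part of that thread before $y$ and transfer the rest to this sequence. The previous holder will resume scanning where it stopped.
\item Otherwise do nothing.
\end{itemize}
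At all times a held thread starts at the latest scanned term of its holder. No scanned term lies in the zone or is a non-initial node of a held thread. The process ends because each term is scanned at most once. The number of held threads never decreases and is at most $h$, so the scan performs at most $h$ shrinks.
\end{proof}

Let $A$ be a zone of a non-singleton region $X$. Call a child of $X$ \emph{inner} if it meets $A$, and \emph{outer} otherwise. Suppose that each child $Y$ has a zone $A_Y$, with $A_Y\subseteq A$ when $Y$ is inner. A \emph{template} consists of an ordering $Y_1,\dots,Y_s$ of the children and nodes $v(Y_1),\dots,v(Y_s)$, not necessarily distinct. Each $v(Y_j)$ lies in $X\setminus Y_j$ and has an out-neighbor in $A_{Y_j}$. We also require
\[
v(Y_1)\in A,\qquad v(Y_j)\in Y_1\cup\dots\cup Y_{j-1}\quad(j>1).
\]
We call $v(Y_1)$ the \emph{origin} of the template.

\begin{lemma}\label{lem:template}
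In this setting, let $R\subseteq X$ contain at most $\rho/4$ nodes of each start set of the hierarchy. There is a template whose nodes avoid $R$ and include at most $240\ell^3$ members of each start set.
\end{lemma}

\begin{proof}
A \emph{candidate} for a child $Y$ is a node of $X\setminus(Y\cup R\cup\partial_XA)$ with an out-neighbor in $A_Y$. All candidates for an inner child lie in $A$.

Suppose that $W\subseteq X$ feeds $Y$, and take $c\in A_Y$ with $|S_Y(c)\cap W|\ge\rho$. At most $M$ paths of its fan meet $\partial_YA_Y$. Each of the others enters $A_Y$ with its first arc. Hence $W$ contains at least $\rho-2M-\rho/4\ge\rho/2$ candidates for $Y$.

We select candidates in rounds. In a round, each child may request a candidate from one set that feeds it. Sample each node of $X$ independently with probability $4\ell/\rho$. A given request has no sampled candidate with probability at most $e^{-2\ell}$. A start set contains at most $20\ell^2$ sampled nodes in expectation. By the Chernoff bound it contains more than $120\ell^2$ with probability at most $2^{-120\ell^2}$. There are at most $n$ requests and $n\ell$ start sets. So all requests of the round can be met using at most $120\ell^2$ nodes of each start set.

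Form a directed graph on the children, with an arc from $Y'$ to $Y$ whenever a candidate selected for $Y$ lies in $Y'$. In the first round each $Y$ requests a candidate from $X\setminus Y$, as (C1) allows.

Suppose that the graph has source strong components $\sC_1,\dots,\sC_q$ with $q\ge2$. Let $\sD_j$ be the family of children that are reachable from no source component other than $\sC_j$. These families are disjoint, so by (C2) at most one contains a stuck subfamily. For every other $j$, start with $\sD=\sD_j$. While $\sD$ is nonempty, choose a member fed by $X\setminus\bigcup\sD$, let it request a candidate from that set, and remove it from $\sD$.

After this round, each such $\sC_j$ is reachable from outside $\sD_j$, and hence from another old source component. So all new source components but at most one contain two old ones, and $q-1$ is at least halved. After at most $\ell+1$ rounds in total, some child $Y_1$ reaches all children.

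Arcs into inner children come only from inner children, so $Y_1$ is inner. Let $v(Y_1)$ be its candidate from the first round, which lies in $A$. A search from $Y_1$ supplies the ordering and the other nodes. Each start set contributes at most $120\ell^2(\ell+1)\le240\ell^3$ nodes.
\end{proof}

\mypar{Routes.}
We use one color for each root $r_i$. At any time some disjoint non-singleton regions are \emph{open}, and each open region $X$ has a tight zone $A_X$. Some nodes are \emph{reserved}, each for a single color. A \emph{route} of color $i$ is a sequence of steps, each beginning where the previous one ends. There are three kinds of step:
\begin{itemize}
\item a \emph{paid arc}, which can be any arc of $H$;
\item a \emph{free arc}, whose tail must be reserved for color $i$;
\item a \emph{jump} in an open region $X$, from a node of $\partial_XA_X$ to any node of $X$.
\end{itemize}
The last step of a route may be a \emph{full} jump, whose end is the entire set $X$. Each paid arc and each jump is \emph{charged} to the node where it begins. We maintain a collection of routes with these properties.
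\begin{itemize}
\item[(I1)] For each color $i$, all nodes are reached from $r_i$ under the following rule: once the first node of a route of color $i$ is reached, so is its end.
\item[(I2)] Each node is charged at most twice.
\item[(I3)] If $X$ is open, no node of $A_X$ is charged. The jumps in $X$ begin at distinct nodes and belong to distinct routes. At most $t$ of them are full.
\item[(I4)] If $X$ is open and has depth $d$, at most $t(d+1)$ routes have a charge in $X$, and $|\partial_XA_X|\le3t\ell(d+1)$.
\end{itemize}
Only the two ends of a route matter in (I1), so we are free to replace its middle.

To \emph{divert} some routes in a region $Y$, list for each route, in order, the nodes of $Y$ to which its steps are charged. Apply Lemma~\ref{lem:divert} to the nonempty lists. If a route receives a thread, consider its portion from the start of that thread to the last listed node. Replace this portion by the thread, as paid arcs, followed by a jump in $Y$ to the last listed node.

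Afterwards these routes have one charge in $Y$ for each remaining term, and one for each non-initial node of a new thread. They gain no charges outside $Y$. Whenever a thread is prolonged later, the route that uses it follows the longer thread before jumping.

\begin{lemma}\label{lem:close}
Any open region can be closed, and its non-singleton children opened, while preserving (I1)--(I4). This reserves only the nodes of at most $t\ell$ templates for that region, each obtained from Lemma~\ref{lem:template}, provided that all earlier reservations were made in this way.
\end{lemma}

\begin{proof}
Let $X$ be the region and $d$ its depth. Write $A=A_X$ and $h=t\ell$. Since $d\le\ell-1$, at most $h$ routes have a charge in $X$, and there are at most $h$ jumps in $X$.

For a singleton child $Y$ put $A_Y=Y$. For any other child choose a tight zone $A_Y$ with $|\partial_YA_Y|\le|\partial_XA|$ and with no threads. If $Y$ is inner, we choose it inside $A\cap Y$, using \eqref{eq:trace}. If $Y$ is outer, we choose it inside the zone $Y$, whose boundary is empty. Below, each of these zones is shrunk at most $3h$ times. A non-singleton child has depth $d+1\le\ell-1$, so its boundary never exceeds
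\[
3t\ell(d+2)\le3t\ell^2\le M.
\]
All the shrinks are therefore permitted.

\emph{Step 1: outer children.} Divert the existing routes in each non-singleton outer child in turn. Let $q\le h$ be the number of jumps in $X$ that remain.

\emph{Step 2: templates.} Construct $q$ templates one after another, each avoiding the nodes reserved so far. Reserve the nodes of each; their colors will be fixed in Step 3. Every reserved node of $X$ belongs to a template for $X$ or for one of its ancestors. So each start set has at most $\ell\cdot h\cdot240\ell^3\le\rho/4$ reserved nodes in $X$, by \eqref{eq:param}, and Lemma~\ref{lem:template} applies.

Immediately after constructing a template, choose for each child $Y$ an out-neighbor $y\in A_Y$ of $v(Y)$. If $Y$ is not a singleton, shrink at $y$. The template's \emph{passage into $Y$} is the free arc from $v(Y)$ to $y$, followed, for non-singleton $Y$, by the new thread and a jump in $Y$. A passage can be made to end at any node of $Y$, or at all of $Y$.

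\emph{Step 3: linking paths.} The $q$ origins are distinct nodes of $A$. Lemma~\ref{lem:tight}(a) gives disjoint paths to them from the first nodes of the $q$ jumps. These paths match the jumps to the templates. Reserve the nodes of each template for the color of its matched jump. Regard the linking paths as routes of paid arcs, and divert them in each non-singleton inner child in turn.

\emph{Step 4: replacing the jumps.} Consider a jump in $X$ that ends at a node $x$, and its template. Starting from the child that contains $x$, repeatedly pass from $Y$ to the child containing $v(Y)$, until $Y_1$ is reached. In reverse order, the passages into these children lead from the origin to $x$. Replace the jump by its linking path followed by these passages.

Replace a full jump by its linking path alone, so that its route now ends at the origin. Then add one route of the same color for each child $Y$: the passage into $Y$, ending at all of $Y$.

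Finally, if a route has several jumps in one child, redirect the first to the end of the last and delete the steps bypassed. No jump in $X$ remains. Close $X$ and open its non-singleton children.

\emph{The invariants.} Only the routes with a full jump in $X$ have changed their ends. Each now reaches an origin, from which the new routes reach $Y_1,Y_2,\dots$ in order. So (I1) holds.

The first step of a linking path replaces the charge of a jump at the same node. The first step along a thread created by a diversion also replaces an earlier charge. Every other new charge is at a node of a thread, or at a node of $A$ on a linking path. The threads are pairwise disjoint, and each is used at most once. The linking paths are pairwise disjoint. Nodes of $A$ had no charge before, so they now have at most two. A node outside $A$ can gain a charge only on a thread of an outer child. By Lemma~\ref{lem:divert}, and because later shrinks add only nodes of the zone, such a node has no other charge. This proves (I2).

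Let $Y$ be a newly opened child. Its threads avoid $A_Y$. If $Y$ is outer, Step 1 keeps the old charges out of $A_Y$, and the linking paths add no charge in $Y$. If $Y$ is inner, then $A_Y\subseteq A$ contains no old charge, and Step 3 keeps the charges of the linking paths out of it. The jumps in $Y$ begin at the ends of distinct threads, and Step 4 leaves at most one on each route. There is one full jump in $Y$ for each full jump that was in $X$. This proves (I3).

A route with a charge in $Y$ either had a charge in $X$ or is one of the at most $t$ new routes ending at $Y$. Together with the boundary estimate above, this proves (I4). The other open regions are disjoint from $X$ and gain no charges or jumps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Open the region $X=V(H)$ with $A_X=V(G)\setminus\{r_1,\dots,r_t\}$. The boundary of this set is $\{r_1,\dots,r_t\}$. The boundary of a nonempty proper subset $A'$ is either a separator of $G$ or all of $V(G)\setminus A'$, and in both cases it has more than $t$ nodes. So $A_X$ is a tight zone. Give each color $i$ one route, consisting of a full jump from $r_i$. Then (I1)--(I4) hold.

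Apply Lemma~\ref{lem:close} until no region is open. All routes are now walks in $H$. By (I1), the arcs on the routes of color $i$ contain a broadcast tree rooted at $r_i$. By (I2), each node is the tail of at most two paid arcs. It is the tail of free arcs in at most one color. Hence it is a relay in at most three trees.
\end{proof}

\begin{remark}
Take a list of strongly connected dominating sets in which each node appears at most six times. The union of any $6s$ of them remains a strongly connected dominating set after fewer than $s$ of its nodes are removed. So, for a small absolute constant $c$ and $1\le s\le ck/\log^6 n$, every $k$-connected directed graph has $\Omega(k/(s\log^6 n))$ such fault-tolerant backbones, with each node in at most six.
\end{remark}

\begin{remark}
Proposition~\ref{prop:example} rules out one use per node in Theorem~\ref{thm:main}. We have not determined whether two uses suffice for $k/\mathrm{polylog}(n)$ trees, or whether $\log^6 n$ can be lowered to $\log n$. We also make no claim of polynomial running time, since the proof of Lemma~\ref{lem:merge} does not find its stuck subfamilies and zones efficiently.
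\end{remark}

\end{document}
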